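\documentclass[11pt]{article}
\usepackage{parskip,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{claim}{Claim}[section]
\newtheorem{lemma}[claim]{Lemma}
\newtheorem{conjecture}[claim]{Conjecture}
\newtheorem{definition}[claim]{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\fr}{\operatorname{frac}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Lift}{\mathsf{Lift}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Conj}{{\sf Reach-Conj-Space}}
\newcommand{\NLsep}{\mathsf{NL}\not\subseteq\mathsf{L/poly}}

\title{Statistical-Computational Gaps in Logspace\\ From the Worst-Case Hardness of Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

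\begin{document}
\maketitle

\begin{abstract}
A statistical-computational gap is usually explained by a reduction from another
average-case problem, such as planted clique, whose hardness must be assumed. Mardia showed
that several such reductions survive when `efficient' means logarithmic space, but they
still start from a planted conjecture.
\begin{quote}
\textit{For logspace algorithms, can a gap be located exactly using only a standard
worst-case separation of complexity classes?}
\end{quote}
We show that it can, up to subpolynomial factors. Consider noiseless linear regression with
$d$ Gaussian covariates, in which an oblivious adversary corrupts all but a polynomially
small fraction $\alpha$ of the labels. Statistically, $O(d/\alpha)$ samples determine the
regressor. Assuming $\NLsep$, we prove that logspace algorithms need
$d^{1-\epsilon}/\alpha^2$ samples to find its direction and $d^{1/2-\epsilon}/\alpha^2$
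samples to detect it, for every constant $\epsilon>0$. Logspace algorithms match both
bounds up to the factor $d^{\epsilon}$.

Under the same assumption, two problems that lattice basis reduction solves in polynomial
time are hard in logspace. Noiseless binary regression needs $\Omega(d/\log d)$ samples
instead of one, and noiseless continuous LWE at polynomial frequency can not be solved
from any polynomial number of samples. All the lower bounds allow polynomially many bits of
precision and multiple access to randomness. The proofs rest on two ideas.
\begin{enumerate}
\item Every directed acyclic graph yields random linear equations modulo $1$. They are
exactly consistent if the target is unreachable, and pure noise otherwise.
\item The part of the data that easy estimators exploit can be sampled before the secret is
fully chosen. This lets a worst-case reduction produce almost as many samples as those
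estimators need.
\end{enumerate}
\end{abstract}

\section{Introduction}

Many inference problems appear to need more samples when the estimator has to be
efficient. The most common way to explain such a gap is to reduce from the planted clique
problem \cite{BR13,BB20}. This ties many gaps together, but it leaves one of them as an
axiom. One would prefer to start from a worst-case separation such as
$\mathsf{NP}\not\subseteq\mathsf{P/poly}$. For polynomial time there are known barriers to
doing so \cite{BT06}.

Mardia \cite{Mar20,Mar21} proposed studying these gaps with logarithmic space as the notion
of efficiency. He showed that logspace hardness passes from secret leakage variants of
planted clique to three other statistical problems. Two of his motivations are the starting
point of this paper.
\begin{enumerate}
\item Hardness against logspace may be within reach well before hardness against
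polynomial time.
\item Some problems that resist low-degree methods are nevertheless solved by the LLL
algorithm \cite{SZB21,ZSWB22}. They might remain hard in logspace.
\end{enumerate}
An unconditional logspace lower bound for a problem of the second kind would separate
logspace from polynomial time. The natural goal is therefore to assume a classical
separation and nothing else.
\begin{quote}
\textit{We derive nearly optimal sample lower bounds for Gaussian inference problems from
the assumption that directed reachability is hard for logspace in the worst case.}
\end{quote}
The assumption mentions no distribution, no planted structure and no cryptography. We do
not know of an earlier sample complexity gap for a natural statistical problem whose
exponent has been determined from a separation of this type. We do not prove the logspace
planted clique conjecture, and our lower bounds say nothing about polynomial time.

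\section{Our Results and Techniques}
\label{sec:results}

Our main problem is \emph{contaminated regression}. We observe $n$ independent pairs
\[
(x,y),\qquad x\sim\N(0,I_d),\qquad y=\ip{x}{w}+z ,
\]
where $z$ is independent of $x$ and has an unknown law with $\Pr(z=0)\ge\alpha$. Exhaustive
search finds $w$ from $O(d/\alpha)$ samples, while known polynomial time algorithms need
order $d/\alpha^2$ \cite{GL20,dNS21}. The existing evidence for this gap is a statistical
query lower bound of $\widetilde\Omega(\sqrt d/\alpha^2)$ \cite{DGKLP25}.

\noindent\fbox{\parbox{0.98\textwidth}{%
If $\NLsep$ and $\alpha$ is polynomially small in $d$, the logspace sample complexity of
contaminated regression is $d/\alpha^2$ for estimating the direction of $w$ and
$\sqrt d/\alpha^2$ for detection, up to factors $d^{o(1)}$.}}

On the way we treat two problems that LLL solves. In \emph{binary regression} we observe
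$y=\ip{x}{s}$ for an unknown $s\in\{0,1\}^d$. In \emph{noiseless continuous LWE} we observe
$\gamma\ip{x}{v}\bmod 1$ for an unknown unit vector $v$. Table~\ref{tab:summary} collects
the results. Its last two rows show that, under our assumption, the sample complexity of
efficient inference can change drastically when time is replaced by space.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||p{4.6cm}|p{3.5cm}|p{3.3cm}|p{3cm}||}
\hline
\textbf{Statistical problem} & \textbf{Enough with no space bound} &
\textbf{Too few in logspace} & \textbf{Enough in logspace}\\ \hline
Theorem~\ref{thm:main}: Contaminated regression, estimation & $4d/\alpha$ &
$d^{1-\epsilon}/\alpha^2$ & $O(d/\alpha^2)$\\ \hline
Theorem~\ref{thm:main}: Contaminated regression, detection & $4d/\alpha$ &
$d^{1/2-\epsilon}/\alpha^2$ & $O(\sqrt d/\alpha^2)$\\ \hline
Theorem~\ref{thm:binary}: Binary regression & $1$, in polynomial time \cite{GZ18} &
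$d/(8\log d)$ & $O(d\log d)$\\ \hline
Theorem~\ref{thm:clwe}: Noiseless continuous LWE, $d^\epsilon\le\gamma\le\poly(d)$ &
$d+1$, in polynomial time \cite{SZB21} & any polynomial & \\ \hline
\end{tabular}
\caption{Numbers of samples, given to a suitable polynomial number of bits. The third column
assumes $\NLsep$. In the first two rows, $1/\poly(d)\le\alpha\le d^{-\epsilon}$. The second
row shows a gap when $\alpha$ is polynomially smaller than $d^{-1/2}$.}
\label{tab:summary}
\end{table}

\subsection{An obstacle to worst-case reductions: they can make too many samples}
\label{subsec:obstacle}

Suppose a logspace reduction turns a graph into a sampler for one regression distribution,
and the direction of $w$ tells us whether the graph has a path. Then we can run the sampler
$O(d/\alpha^2)$ times and decide reachability with the easy estimator. So a useful
reduction must be able to make $d^{1-\epsilon}/\alpha^2$ samples and unable to make many
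more. A reduction from planted clique inherits such a limit from the size of its random
input. A worst-case input provides no obvious limit. We first build reductions with no
limit, and return to this issue in Section~\ref{subsec:leak}.

\subsection{Counting paths modulo $1$: hardness of binary regression}

Let $\pi$ list the number of paths from the source to each non-target vertex of a directed
acyclic graph. We can not compute $\pi$ in logspace. We can, however, sample a uniform
matrix $A$ modulo $1$ together with a vector $\ell$. This vector equals $A\pi$ if the target
is unreachable, and is independent and uniform otherwise. Adding $\ell$ to $Ah$, for a
large random integer vector $h$, is therefore invisible in the first case and erases $Ah$
in the second.
\begin{quote}
(Lemma~\ref{lem:torus}, Informal) If reachability is hard, logspace can not tell a uniform
matrix modulo $1$ from a product $AH$ with small inner dimension, where $H$ is a random
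integer matrix.
\end{quote}
The bit length of $H$ does not depend on the precision of the data. Hence $AHs$ reveals
only a few bits about $s$, however many digits of it we see. This is what lets us reach the
very high precision at which LLL succeeds. For a design matrix congruent to $AH$, binary
regression is statistically impossible, so a successful algorithm would be a distinguisher.

\textbf{The remaining challenge:} The integer parts of the labels also carry information.
This limits the argument to about $d/\log d$ samples.

\subsection{Hiding the signs of blocks: hardness of noiseless continuous LWE}

If the labels are only revealed modulo $1$, there is no such limit. We show that a subset sum
of $m$ uniform vectors modulo $1$ looks uniform. To obtain a Gaussian problem, cut a known
Gaussian vector into $m$ blocks and let the hidden subset decide which blocks change sign.
The resulting secret is exactly Gaussian, and $m$ can be a tiny power of $d$.
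\begin{quote}
(Lemma~\ref{lem:phases}, Informal) If reachability is hard, the phases
$\gamma\ip{x_i}{v}\bmod 1$ look uniform to logspace as soon as $\gamma\ge d^{\epsilon}$.
\end{quote}
\textbf{The remaining challenge:} Regression labels are correlated with $\ip{x}{w}$ over the
reals. A reduction that only knows phases has to reproduce this correlation.

\subsection{Sampling the leakage first: hardness of contaminated regression}
\label{subsec:leak}

Take $z$ to be a Gaussian of width $\sigma$, rounded down to a multiple of $\delta$. Then
$\alpha\approx\delta/\sigma$. Each label is a function of two things: a label with ordinary
Gaussian noise, and the phase $\ip{x}{w}\bmod\delta$. We regard the former as leakage about
$w$. With $n\ll\sigma^2d$ samples, the posterior of $w$ given the leakage is still a wide
Gaussian. So $w$ can be written as a known vector plus a small isotropic Gaussian that is
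\emph{independent} of the leakage. The reduction samples the leakage and the known vector
itself, and takes the small Gaussian to be the continuous LWE secret.

This requires a matrix square root. A Taylor polynomial of constant degree is accurate
enough, as Mardia \cite{Mar21} suggested it might be for a different reduction.
\begin{quote}
(Lemma~\ref{lem:regression}, Informal) If reachability is hard, $\delta$ is a small negative
power of $d$, and $n\ll\sigma^2d$, then rounding the noise does not help a logspace
algorithm.
\end{quote}
Since $\sigma^2d\approx\delta^2d/\alpha^2$, the classical lower bounds for Gaussian noise
finish the proof. The obstacle of Section~\ref{subsec:obstacle} is avoided because the known
vector is sampled jointly with the whole batch. For a much larger batch, the required
covariance matrix is not positive semidefinite.

\subsection{Future outlook and further discussion}
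\begin{enumerate}
\item Our method does not reach planted clique. A planted clique has a certificate of
$O(\log^2n)$ bits that can be checked in logspace. No such certificates are known for
reachability, so a different worst-case problem may be needed. We also leave open the
clustering problem of \cite{ZSWB22}.
\item Our hard noise lives on a grid, and at high precision LLL can exploit this. Evidence
for the bound $d/\alpha^2$ against polynomial time would need other instances.
\item Our reductions use multiple access randomness. A worst-case input has none to harvest
in the manner of \cite{Mar21}. Can the assumption be weakened to
$\mathsf{NL}\ne\mathsf{L}$?
\end{enumerate}

\section{Related Work}

\textbf{Space bounded inference:} The closest work is \cite{Mar21}, whose model we use.
Unconditional memory lower bounds are known when the data is read in one or a few passes
\cite{Raz16,SSV19,GHPS26}. They do not apply to algorithms that may reread their input
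freely.

\textbf{Contaminated regression:} Efficient estimators appear in \cite{GL20,dNS21}.
Diakonikolas, Gao, Kane, Lafferty and Pensia \cite{DGKLP25} prove the statistical query
bound quoted above, and the choice of a discretized Gaussian as the hard noise is theirs.
Their model is incomparable with logspace. Our detection bound has the same exponent as
theirs, and our estimation bound is larger by a factor of nearly $\sqrt d$.

\textbf{Average-case hardness from worst-case assumptions:} Encoding a branching program by a
random linear system goes back to Ishai and Kushilevitz \cite{IK00}. It gives pseudorandom
singular matrices over finite fields, which underlie the cryptography against shallow
circuits of \cite{DVV16}. Lemma~\ref{lem:sampler} is a version of this encoding on the
torus. Worst-case \emph{lattice} assumptions are known to imply hardness of noisy
continuous LWE and other Gaussian problems \cite{BRST21,GVV22,VV25}. Those polynomial time
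lower bounds can not cover instances that LLL solves.

\textbf{Tools from lattice cryptography:} Replacing a random matrix by one of low rank is the
lossiness argument of \cite{GKPV10}. Leftover hash lemmas over the integers appear in
\cite{AGHS13}. Lifting uniform samples to Gaussian ones is a step of \cite{GVV22}.
Splitting a Gaussian to handle noisy linear leakage is used in \cite{BD20,KLSS23}. We need
versions of these tools that add no noise and run in logspace, and we prove them below.

\section{Technical Preliminaries}

Logarithms are base $2$ and $[n]=\{1,\dots,n\}$. We identify $\T=\R/\Z$ with $[0,1)$ and
write $\fr(x)=x-\lfloor x\rfloor$. Scalar functions act on vectors entrywise. The norm
$\|\cdot\|$ is the Euclidean or operator norm.

\begin{definition}[Efficient algorithm]\ \\
An algorithm is \emph{efficient} if it is a multiple access randomized logspace algorithm
\cite{Nis93,Mar21}. That is, it may read its input and polynomially many random bits as
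often as it likes, uses logarithmic workspace and polynomial time, and has a write-only
output.
\end{definition}

This class contains logspace algorithms with read-once randomness. It is closed under
composition, since any output bit can be recomputed on demand.

\begin{definition}[Parameters, real inputs and distinguishing]\ \\
A \emph{parameter} is a positive integer sequence, polynomially bounded in the problem size
and computable from it in logarithmic space. An algorithm with \emph{precision} $B$, where
$B$ is a parameter, receives each real input $x$ as $2^{-B}\lfloor2^Bx\rfloor$, clipped to
$[-2^B,2^B]$. A test \emph{distinguishes} two sequences of distributions if, for some
precision, its acceptance probabilities differ by at least a positive constant for all large
sizes.
\end{definition}

Likewise, an algorithm is only said to solve a problem if it does so for all large sizes.

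\begin{definition}[Gaussian lift: $\Lift_\kappa(u)$]\ \\
For $u\in\T$ and $\kappa\ge1$, this is a sample of $\N(0,\kappa^2)$ conditioned to equal $u$
modulo $1$. It takes the value $u+k$, for $k\in\Z$, with probability proportional to
$\exp(-(u+k)^2/2\kappa^2)$.
\end{definition}

The density of $\N(0,\kappa^2)$ modulo $1$ is
$1+2\sum_{k\ge1}e^{-2\pi^2\kappa^2k^2}\cos(2\pi ku)$. Hence, for uniform $u$,
\begin{equation}\label{eq:lift}
d_{\rm TV}\big(\Lift_\kappa(u),\N(0,\kappa^2)\big)\le e^{-\kappa^2}.
\end{equation}
We also use the following consequence of \cite[Theorem 1.1]{DMR18}, for positive definite
$\Sigma$ and $\Sigma'$:
\begin{equation}\label{eq:tv}
d_{\rm TV}\big(\N(0,\Sigma),\N(0,\Sigma')\big)\le\tfrac32\|\Sigma^{-1}\|\,\|\Sigma-\Sigma'\|_F .
\end{equation}
We describe reductions with real numbers. Lemma~\ref{lem:real} and the paragraph after it
show that each is efficient at every precision.

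\section{Harvesting Pseudorandom Matrices from a Worst-Case Graph}
\label{sec:core}

An instance of reachability is a directed graph on $[D+1]$ whose edges go from smaller to
larger vertices. It is \emph{connected} if there is a path from $1$ to $D+1$.

\begin{conjecture}[Logspace Reachability Conjecture: \Conj]\label{conj}\ \\
No efficient algorithm decides, with probability at least $2/3$ on every instance, whether
the instance is connected.
\end{conjecture}

This problem is $\mathsf{NL}$-complete. Amplifying an efficient algorithm and fixing its
random bits puts the problem in $\mathsf{L/poly}$. So $\NLsep$ implies \Conj.

Let $\pi_v$ be the number of paths from $1$ to $v$, with $\pi_1=1$, and let
$\pi=(\pi_1,\dots,\pi_D)$. Note that $0\le\pi_v\le2^D$. For the rest of the paper,
\[
m=D^4\qquad\text{and}\qquad K=2^{D^2}.
\]

\begin{lemma}[Linear equations from a graph]\label{lem:sampler}\ \\
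Given an instance and a parameter $n$, we can efficiently sample a uniform
$A\in\T^{n\times D}$ and a vector $\ell\in\T^n$ with the following property. If the instance
is not connected, $\ell=A\pi$. If it is connected, $\ell$ is uniform and independent of $A$.
\end{lemma}
\begin{proof}
The rows are sampled independently. Draw a uniform $t\in\T^{D+1}$ and set
$a_v=t_v-\sum_{v\to v'}t_{v'}$. The map $t\mapsto a$ is an integer triangular matrix with
unit diagonal, so $a$ is uniform on $\T^{D+1}$. Since $\pi_v=\sum_{u\to v}\pi_u$ for $v>1$,
\[
\sum_{v=1}^{D+1}\pi_va_v=\sum_{v=1}^{D+1}t_v\Big(\pi_v-\sum_{u\to v}\pi_u\Big)=t_1 .
\]
Use $(a_1,\dots,a_D)$ as the row of $A$ and $t_1$ as the entry of $\ell$. This entry differs
from the corresponding entry of $A\pi$ by $\pi_{D+1}a_{D+1}$. If $\pi_{D+1}=0$ the
difference vanishes. Otherwise it is uniform on $\T$ and independent of the row.
\end{proof}

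\begin{lemma}[Integer subset sums absorb small shifts]\label{lem:shift}\ \\
Let $H\in[K]^{D\times m}$ and $s\in\{0,1\}^m$ be independent and uniform. For every fixed
$\pi\in\{0,\dots,2^D\}^D$, the pairs $(H,Hs)$ and $(H,Hs+\pi)$ are within total variation
distance $2^{-\Omega(D^2)}$.
\end{lemma}
\begin{proof}
Let $P_H$ be the law of $Hs$ given $H$, and let $\Delta_H(c)=P_H(c)-P_H(c-\pi)$. If $s'$ is
an independent copy of $s$, expanding the square gives
\[
\E\sum_c\Delta_H(c)^2=2\Pr\big(H(s-s')=0\big)-2\Pr\big(H(s-s')=\pi\big).
\]
Except with probability $(m+1)2^{-m}$, the vector $s-s'$ has at least two nonzero entries.
Fix such a value. The coordinates of $H(s-s')$ are independent with a common mass function
$p$. It is a convolution in which two of the factors are uniform on intervals of $K$
integers. Therefore $p\le1/K$ and $|p(a+1)-p(a)|\le1/K^2$ for all $a$. Changing one
coordinate at a time,
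\[
\Big|p(0)^D-\prod_{v=1}^Dp(\pi_v)\Big|\le\|\pi\|_1K^{-D-1}\le D2^DK^{-D-1}.
\]
The function $\Delta_H$ is supported on at most $(2mK)^D$ points. By Cauchy--Schwarz,
\[
\Big(\E\sum_c|\Delta_H(c)|\Big)^2\le2(2m)^D\Big(\frac{D2^D}{K}+\frac{K^D(m+1)}{2^m}\Big).
\]
Here $(2m)^D=2^{O(D\log D)}$, $K=2^{D^2}$ and $K^D/2^m=2^{D^3-D^4}$. So the right side is
$2^{-\Omega(D^2)}$.
\end{proof}

\begin{lemma}[Low rank matrices and subset sums look uniform]\label{lem:torus}\ \\
Let $n$ be a parameter. Let $U\in\T^{n\times m}$, $A\in\T^{n\times D}$, $r\in\T^n$,
$H\in[K]^{D\times m}$ and $s\in\{0,1\}^m$ be independent and uniform. If \Conj\ is true, no
efficient test distinguishes
\begin{enumerate}
\item[(a)] $U$ from $AH$, or
\item[(b)] $(U,Us)$ from $(U,r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose a test has advantage at least a constant $c>0$ for all large $D$. Given an instance
of reachability, take $(A,\ell)$ from Lemma~\ref{lem:sampler}. For $0\le j\le m$, let $U_j$
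consist of the first $j$ columns of $AH$ followed by $m-j$ fresh uniform columns. For
$j\ge1$, let $U_j'$ be $U_j$ with $\ell$ added to column $j$. In case (a), consider the $m$
pairs of distributions $U_j$ and $U_j'$. In case (b), consider the $2m+1$ pairs
\[
(U_j,U_js)\text{ and }(U_j',U_j's),\qquad
(U_j,r)\text{ and }(U_j',r),\qquad
(AH,AHs)\text{ and }(AH,AHs+\ell).
\]
All of these can be sampled efficiently from the instance.
\begin{itemize}
\item \textbf{If the instance is not connected, every pair is close:} Here $\ell=A\pi$.
Adding $\ell$ to column $j$ of $AH$ amounts to adding $\pi$ to column $j$ of $H$. This
changes the law of $H$ by at most $\|\pi\|_1/K=2^{-\Omega(D^2)}$. The last pair in (b) is
covered by Lemma~\ref{lem:shift}, since $AHs+\ell=A(Hs+\pi)$.
\item \textbf{If the instance is connected, the test separates some pair:} Here $\ell$ is
independent and uniform. So $U_j'$ has the law of $U_{j-1}$, and $(AH,AHs+\ell)$ has the law
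of $(U_m,r)$. In case (a), the pairs form a chain from $U_0$ to $U_m=AH$. In case (b), they
form a chain from $(U_0,U_0s)$ through $(U_m,U_ms)$ and $(U_m,r)$ to $(U_0,r)$. Since $U_0$
is uniform, the acceptance probabilities on some pair differ by at least $c/(2m+1)$.
\end{itemize}
Estimate each acceptance probability from $m^4$ independent runs, reusing the workspace.
Answer `connected' if the estimates for some pair differ by more than $c/(4m+2)$. By
Hoeffding's inequality this is correct with probability $1-o(1)$ on every instance. This
contradicts \Conj.
\end{proof}

\section{Logspace Reductions to Statistical Problems}

In this section $X$ is an $n\times d$ matrix whose rows are the covariates. We call it
\emph{Gaussian} if its entries are independent $\N(0,1)$ variables.

\subsection{Binary Regression \cite{GZ18}}

\begin{theorem}[Logspace sample complexity of binary regression]\label{thm:binary}\ \\
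Let $X$ be Gaussian and let $s\in\{0,1\}^d$ be independent and uniform. If \Conj\ is true and
$n\le d/(8\log d)$ is a parameter, no efficient algorithm, at any precision, recovers $s$
from $(X,Xs)$ with probability $\Omega(1)$. Unconditionally, a deterministic logspace
algorithm with precision $d$ recovers $s$ with probability $1-o(1)$ from $O(d\log d)$
samples.
\end{theorem}
\begin{proof}
Suppose a recovery algorithm exists, and take $d=m$. Given $V\in\T^{n\times d}$, let
$X_{ij}=\Lift_d(V_{ij})/d$ independently. Draw $s$, run the algorithm on $(X,Xs)$, and accept
if it outputs $s$. If $V$ is uniform, $X$ is within distance $o(1)$ of Gaussian by
\eqref{eq:lift}, so we accept with probability $\Omega(1)$.

Now let $V=AH$. Each entry of $V$ is still uniform, so all $|X_{ij}|\le d$ with probability
$1-o(1)$. Fix such an $X$, together with $A$, $H$ and the algorithm's random bits. The vector
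$d\cdot Xs$ equals $A(Hs)$ modulo $1$, and its entries have integer parts in $[-d^3,d^3]$.
As $s$ varies, it therefore takes at most
\[
(2dK)^D(2d^3+1)^n\le2^{O(D^3)}d^{4n}\le2^{d/2+o(d)}
\]
values. The algorithm is correct for at most one $s$ per value, so we accept with probability
$o(1)$. This contradicts Lemma~\ref{lem:torus}(a).

For the upper bound, let $y=Xs$ and round each $\frac1n\sum_iX_{ij}y_i$ to the nearest
integer. The summands have mean $s_j$ and are products of Gaussians with variances $1$ and at
most $d$. By Bernstein's inequality, the average is within $1/4$ of $s_j$ except with
probability $2e^{-\Omega(n/d)}$. A union bound over $j$ finishes the proof.
\end{proof}

\subsection{Noiseless Continuous LWE \cite{BRST21,SZB21}}

\begin{lemma}[Gaussian phases look uniform]\label{lem:phases}\ \\
Let $C\ge2$ be a constant integer, let $d=m^C$, and let $n$ and $\gamma\ge m$ be parameters.
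Let $X$ be Gaussian, $\omega\sim\N(0,I_d)$, and $r\in\T^n$ uniform, all independent. Let $\nu$
be either $\gamma\omega/\sqrt d$ or $\gamma\omega/\|\omega\|$. If \Conj\ is true, no efficient
test distinguishes $(X,X\nu\bmod1)$ from $(X,r)$.
\end{lemma}
\begin{proof}
We reduce from Lemma~\ref{lem:torus}(b). Call the input $(U,b)$. Sample a vector with the law
of $\nu$, cut it into blocks $\nu_1,\dots,\nu_m\in\R^{d/m}$, and let $\kappa_j=\|\nu_j\|$.
Since $d/m\ge m$, concentration of $\chi^2$ variables gives $\sqrt m/2\le\kappa_j\le2\gamma$
for all $j$ with probability $1-o(1)$.

For each $i\in[n]$ and $j\in[m]$, independently draw $G_{ij}=\Lift_{\kappa_j}(U_{ij})$ and
$g_{ij}\sim\N(0,I_{d/m})$. Let block $j$ of row $i$ of $X$ be
\[
x_{ij}=g_{ij}+\frac{G_{ij}-\ip{g_{ij}}{\nu_j}}{\kappa_j^2}\,\nu_j ,
\]
so that $\ip{x_{ij}}{\nu_j}=G_{ij}$ exactly. Output $X$ and
$\varphi=2b-U\mathbf 1\bmod1$, where $\mathbf 1$ is the all ones vector.

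If $G_{ij}$ were exactly $\N(0,\kappa_j^2)$, then $x_{ij}$ would be a standard Gaussian
vector. So by \eqref{eq:lift}, given the $\nu_j$ and $s$, the matrix $X$ is within distance
$nme^{-m/4}=o(1)$ of Gaussian. If $b$ is independent and uniform, so is $\varphi$. If $b=Us$,
then modulo $1$
\[
\varphi_i=\sum_j(2s_j-1)U_{ij}=\sum_j\ip{x_{ij}}{(2s_j-1)\nu_j}.
\]
Thus $\varphi=X\nu'\bmod1$, where $\nu'$ has blocks $(2s_j-1)\nu_j$. Changing the signs of
blocks preserves the law of $\nu$. In both cases the output is within distance $o(1)$ of the
required distribution.
\end{proof}

\begin{theorem}[Logspace hardness of noiseless continuous LWE]\label{thm:clwe}\ \\
Let $\epsilon>0$ be a constant, and let $n$ and $\gamma\ge d^\epsilon$ be parameters. Let $X$
be Gaussian, $v$ a uniform unit vector in $\R^d$, and $r\in\T^n$ uniform, all independent. If
\Conj\ is true, no efficient test distinguishes $(X,\gamma Xv\bmod1)$ from $(X,r)$.
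\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:phases} with $C\ge\max\{2,1/\epsilon\}$ and
$\nu=\gamma\omega/\|\omega\|$.
\end{proof}

\subsection{Contaminated Regression \cite{DGKLP25}}

\begin{definition}[Contaminated regression]\label{def:reg}\ \\
A law of $(X,y)$ is \emph{admissible} if $X$ is Gaussian and $y=Xw+z$, where
$1/2\le\|w\|\le2$ and the $z_i$ are iid, independent of $X$, and zero with probability at
least $\alpha$. It is \emph{null} if $X$ is Gaussian and the $y_i$ are iid and independent
of $X$.

An algorithm \emph{estimates with quality $c$} if, under every admissible law, its output
$\hat w$ satisfies $\ip{\hat w}{w}>c\|\hat w\|\|w\|$ with probability at least $c$. It
\emph{detects with quality $c$} if its acceptance probability under every admissible law
exceeds that under every null law by at least $c$.
\end{definition}

\begin{lemma}[From phases to regression labels]\label{lem:regression}\ \\
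Let $d=m^C$ for a constant integer $C\ge2$, and let $n$ and $1/\alpha$ be parameters. Put
$\delta=m^{-2}$ and $\sigma=\delta/(4\alpha)$. Assume $\sigma\to\infty$ and $n=o(\sigma^2d)$.

There is an efficient map from $(X,\varphi)$ to $(X,y,w_1)$ with the following property. Let
$X$ be Gaussian. In each case below we can define $w$ and $g$ so that, up to total variation
distance $o(1)$, the variables $X$, $w\sim\N(0,I_d/d)$ and $g\sim\N(0,\sigma^2I_n)$ are
independent, $\|w-w_1\|\le2/m$, and $y$ is as stated.
\begin{enumerate}
\item[(i)] If $\varphi=mX\omega_0/\sqrt d\bmod1$ for an independent $\omega_0\sim\N(0,I_d)$,
then $y=Xw+\delta\lfloor g/\delta\rfloor$.
\item[(ii)] If $\varphi$ is independent and uniform, then $y=Xw+g-\delta u$, where $u$ is
uniform on $[0,1)^n$ and independent of $(X,w,g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define
\[
Z=\frac{X}{\sigma\sqrt d},\qquad J=\begin{pmatrix}I_d\\-Z\end{pmatrix},\qquad
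M=\frac{JJ^\top}{m^2}.
\]
Choose a constant $k\ge1$ with $m^{-2k}\sqrt{d+n}\to0$, and let $p$ be the degree $k$ Taylor
polynomial of $\sqrt{1-x}$ at $0$. The map draws $\xi\sim\N(0,I_{d+n})$ and computes
\[
\begin{pmatrix}\omega_1\\h\end{pmatrix}=p(M)\xi,\qquad w_1=\frac{\omega_1}{\sqrt d},\qquad
y=Xw_1+\sigma h-\delta\fr\Big(\frac{\sigma h}{\delta}-\varphi\Big),
\]
where $\omega_1\in\R^d$ and $h\in\R^n$. This takes a constant number of matrix products.

\textbf{The law of $(\omega_1,h)$:} With probability $1-o(1)$ we have
$\|X\|\le\sqrt n+2\sqrt d$, and then $\|Z\|\le\sqrt{n/(\sigma^2d)}+2/\sigma\le1$ for large
$D$. Fix such an $X$. Then $\|M\|\le2/m^2$, so $\|p(M)^2-(I-M)\|=O(m^{-2k})$. By
\eqref{eq:tv} and the choice of $k$, the vector $(\omega_1,h)$ is within distance $o(1)$ of
$\N(0,I-M)$. We may assume it has exactly this law.

\textbf{The secret and the noise:} In case (ii), let $\omega_0\sim\N(0,I_d)$ be a fresh
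vector, used only in the analysis. In both cases $\omega_0$ is independent of
$(X,\omega_1,h)$. Define $w$ and $g$ by
\[
\begin{pmatrix}\sqrt d\,w\\g/\sigma\end{pmatrix}
=\begin{pmatrix}\omega_1\\h\end{pmatrix}+\frac{J\omega_0}{m}.
\]
Given $X$, the right side is a centered Gaussian with covariance $(I-M)+M=I$. So $X$, $w$ and
$g$ are independent with the stated laws. Also
$\|w-w_1\|=\|\omega_0\|/(m\sqrt d)\le2/m$ with probability $1-o(1)$.

\textbf{The labels:} The definition says
\[
w=w_1+\frac{\omega_0}{m\sqrt d},\qquad g=\sigma h-\frac{X\omega_0}{m\sqrt d}.
\]
Hence $Xw+g=Xw_1+\sigma h$, and $y=Xw+g-\delta u$ for $u=\fr(\sigma h/\delta-\varphi)$. In
case (ii), $\varphi$ is independent of $(X,\omega_0,\omega_1,h)$, so $u$ is independent and
uniform. In case (i), $g/\delta=\sigma h/\delta-mX\omega_0/\sqrt d$, so $u=\fr(g/\delta)$ and
$g-\delta u=\delta\lfloor g/\delta\rfloor$.
\end{proof}

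\begin{theorem}[Logspace sample complexity of contaminated regression]\label{thm:main}\ \\
Let $\epsilon\in(0,1/2)$ be a constant, and let $n$ and $1/\alpha\ge d^\epsilon$ be
parameters. If \Conj\ is true, the following hold at every precision and for every constant
$c>0$.
\begin{enumerate}
\item If $n\le d^{1-\epsilon}/\alpha^2$, no efficient algorithm estimates with quality $c$.
\item If $n\le d^{1/2-\epsilon}/\alpha^2$, no efficient algorithm detects with quality $c$.
\end{enumerate}
The following hold unconditionally, at every precision $B\ge d^2$ and with quality $0.98$.
\begin{enumerate}
\setcounter{enumi}{2}
\item A deterministic logspace algorithm estimates if $n\ge10^4d/\alpha^2$, and detects if
$n\ge10^4\sqrt d/\alpha^2$.
\item An algorithm with no resource bounds estimates and detects if $n\ge4d/\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts 3 and 4 are Lemmas~\ref{lem:sign} and~\ref{lem:search}. For parts 1 and 2, fix an
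integer $C\ge8/\epsilon$ and consider the sizes $d=m^C$. Then $m^4\le d^{\epsilon/2}$. With
$\delta$ and $\sigma$ as in Lemma~\ref{lem:regression},
\[
\sigma^2=\frac1{16\alpha^2m^4}\ge\frac{d^{-\epsilon/2}}{16\alpha^2}.
\]
So $\sigma\to\infty$. Moreover $n=o(\sigma^2d)$ in part 1, and $n=o(\sigma^2\sqrt d)$ in
part 2. Apply the map of Lemma~\ref{lem:regression} and run the supposed algorithm on
$(X,y)$. We show that this distinguishes cases (i) and (ii). That contradicts
Lemma~\ref{lem:phases} with $\gamma=m$.

In case (i) the noise $\delta\lfloor g_i/\delta\rfloor$ is zero with probability
$\Pr(0\le\N(0,1)<4\alpha)$, which is at least $\alpha$ once $\alpha\le1/8$. Also
$\|w\|\to1$ in probability. So $(X,y)$ is within distance $o(1)$ of a mixture of admissible
laws.

\textbf{Estimation:} Accept if $\ip{\hat w}{w_1}>(c/2)\|\hat w\|$. Since $\|w-w_1\|\le2/m$, in
case (i) we accept with probability at least $c-o(1)$.

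In case (ii), $\hat w$ is a function of $X$, $Xw+g$ and independent randomness. Given $X$ and
$Xw+g$, the vector $w$ is Gaussian with some mean $\mu$ and with covariance
$\Sigma=\frac1d(I+Z^\top Z)^{-1}\preceq I/d$, where $Z=X/(\sigma\sqrt d)$. We have
\[
\E\|\mu\|^2=1-\E\operatorname{tr}\Sigma\le\frac{\E\|Z\|_F^2}{d}=\frac n{\sigma^2d}.
\]
So every unit vector $v$ computed from these data satisfies
$\E\ip{v}{w}^2\le n/(\sigma^2d)+1/d=o(1)$. By Markov's inequality we accept with probability
$o(1)$.

\textbf{Detection:} Output the algorithm's answer. It is enough to show that in case (ii)
the pair $(X,y)$ is within distance $o(1)$ of a null law. Given $X$, the vector $Xw+g$ has
law $\N(0,\sigma^2I+XX^\top/d)$. By \eqref{eq:tv}, its expected distance from
$\N(0,(\sigma^2+1)I)$ is at most
\[
\frac3{2\sigma^2}\,\E\Big\|\frac{XX^\top}d-I\Big\|_F
\le\frac3{2\sigma^2}\sqrt{\frac{n(n+1)}d}=o(1).
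\]
Under the latter law the coordinates are iid and independent of $X$. This remains true after
subtracting $\delta u$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Real valued reductions in logspace]\label{lem:real}\ \\
Consider a logspace uniform procedure with a constant number of stages. Each stage forms
$\poly(m)$ real numbers from the input, from random integers of $\poly(m)$ bits, and from
earlier stages. Each number is one of the following:
\begin{itemize}
\item a sum of $\poly(m)$ numbers, a product or quotient of two, a square root, or a
fractional part;
\item a sample from the uniform law on $[0,1)$, from $\N(0,1)$, or from $\Lift_\kappa(u)$
with $1\le\kappa\le\poly(m)$.
\end{itemize}
Let $B$ be a parameter. Suppose that for some $P=\poly(m)$, except with probability $\eta$,
all numbers have magnitude at most $2^P$, all divisors and radicands are at least $2^{-P}$,
every argument of a fractional part is $2^{-P}$-far from $\Z$, and every output is
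$2^{-P}$-far from $2^{-B}\Z$. Then for every constant $a$, an efficient algorithm with large
enough precision samples the output at precision $B$, up to total variation distance
$\eta+m^{-a}$.
\end{lemma}
\begin{proof}
To sample $\N(0,1)$, divide $[-m,m]$ into polynomially many short cells. Choose a cell by
linear search through the cumulative probabilities, computed to $O(\log m)$ bits, and then
choose a uniform point in it. The Gaussian density is Lipschitz, so the total variation error
can be made any inverse polynomial. The same search samples the integer $k$ in
$\Lift_\kappa(u)$ from the range $|k|\le\kappa m$. It needs only $O(\log m)$ bits of $u$ and
$\kappa$. Each sample has its own segment of the random string, so it can be recomputed.

Carry out the remaining operations with $P'=\poly(m)$ bits after the binary point. Iterated
sums, products and quotients of such numbers are computable in logspace \cite{HAB02}, as are
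square roots \cite{Jer12}. A constant number of logspace stages compose in logspace. Under
the stated conditions each stage multiplies the error by at most $2^{O(P)}\poly(m)$. For
large enough $P'$ the error stays below $2^{-P}$, and every rounding is correct.
\end{proof}

Our reductions meet these conditions. The bounds on magnitudes, divisors and radicands are
immediate, so only the rounding needs comment.
\begin{itemize}
\item In Lemma~\ref{lem:torus} we reduce modulo $1$ only at the end. Unless $s=0$, each output
is a nonzero integer combination of independent uniform variables, and so is uniform. Here
$\eta=2^{-\Omega(m)}$, and taking $a=2$ makes the error $o(1/m)$.
\item In Theorem~\ref{thm:binary}, $d$ times each output is uniform modulo $1$, again unless
$s=0$.
\item In Lemmas~\ref{lem:phases} and~\ref{lem:regression}, up to total variation distance
$o(1)$, each number that we round is either uniform modulo $1$ or has a polynomially bounded
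density.
\end{itemize}
In the last two cases $\eta=o(1)$, which is all that is needed.

\begin{lemma}[The sign estimator]\label{lem:sign}\ \\
Part 3 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Let $S=\sum_i\sign(y_i)x_i$, where $x_i$ is row $i$ of $X$ and $\sign(0)=1$. Both $S$ and
$\|S\|^2$ are computable in logspace. Truncation preserves the signs, and with probability
$1-o(1)$ it changes $S$ by an exponentially small amount.

Consider an admissible law. Let $v=w/\|w\|$ and let $\phi$ be the standard Gaussian density.
The part of $x_i$ orthogonal to $v$ is independent of $(y_i,\ip{x_i}{v})$. Hence
$\E[\sign(y_i)x_i]=\beta v$, where
\[
\beta=\E\big[2\phi(z_i/\|w\|)\big]\ge2\alpha\phi(0)>0.79\alpha .
\]
For estimation, output $S$. We have $\E\|S/n-\beta v\|^2\le d/n\le10^{-4}\alpha^2$. So
$\|S/n-\beta v\|\le\alpha/10$ with probability at least $0.99$, and then
$\ip{S}{v}>0.99\|S\|$.

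For detection, accept if $\|S\|^2/n>d+100\sqrt d$. Under a null law
$\|S\|^2/n\sim\chi^2_d$, so by Chebyshev's inequality we accept with probability less than
$0.001$. Under an admissible law, the part of $S$ orthogonal to $v$ contributes a
$\chi^2_{d-1}$ variable. This is at least $d-1-20\sqrt d$ with probability $0.995$. Also
$\ip{S}{v}/\sqrt n$ has mean $\beta\sqrt n>79d^{1/4}$ and variance at most $1$, so it exceeds
$59d^{1/4}$ with probability $0.997$. Hence we accept with probability at least $0.99$.
\end{proof}

The next bound is known for exact real inputs (see \cite{DGKLP25}). We prove it at finite
precision, so that both sides of the gap refer to the same input.

\begin{lemma}[Exhaustive search]\label{lem:search}\ \\
Part 4 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
Search for $\hat w$ with $1/2\le\|\hat w\|\le2$ that fits some $d+1$ of the truncated samples,
each to within $3\sqrt d\,2^{-B}$. Accept and output $\hat w$ if there is one. Under an
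admissible law, at least $d+1$ samples have $z_i=0$ with probability $1-o(1)$, and then $w$
qualifies. We view a null law as the case $w=0$, $z=y$. It remains to show that in both cases,
with probability $1-o(1)$, every qualifying $\hat w$ has $\|\hat w-w\|=o(1)$. Under a null law
this means that nothing qualifies.

With probability $1-o(1)$ all $|X_{ij}|\le d$, so no clipped label can be fitted. Fix a set
$I$ of $d+1$ samples and put $\tau=2^{-B/4}$. The unit normal to the column space of $X_I$ is
uniform and independent of $z_I$. So $z_I$ is at distance at least $\tau\|z_I\|$ from this
space, except with probability $O(\sqrt d\,\tau)$. Each column of $X_I$ is at distance at
least $\sqrt d\,\tau$ from the span of the others, except with probability
$O(\sqrt d\,\tau)$. If this holds for all columns, the least singular value of $X_I$ is at
least $\tau$. There are $2^{O(d\log d)}$ sets $I$ and $B\ge d^2$, so these events hold for all
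$I$ with probability $1-o(1)$.

If $\hat w$ qualifies on $I$, then $\|X_I(\hat w-w)-z_I\|\le\rho$, where $\rho=9d\,2^{-B}$.
This gives $\|z_I\|\le\rho/\tau$, and then
$\|\hat w-w\|\le(\rho+\rho/\tau)/\tau=o(1)$.
\end{proof}

\end{document}
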